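# The cost of a finite memory with uniformly mixing observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Oracle inequalities for time series use $\phi$-mixing to bound the estimation error. We show that this assumption also governs the approximation error. Let $R_q$ be the risk of the best linear predictor based on $q$ lags. For every bounded, centered, stationary $\phi$-mixing process, however slowly it mixes, $q(R_q/R_\infty-1)$ converges, and the limit is an integer. We also determine exactly which spectral densities belong to bounded processes with $\phi_r=O(r^{-a})$. When the spectral density is bounded away from zero, this gives the minimax rate $n^{-(2a+1)/(2a+2)}$ against the best linear predictor of infinite order, with no assumption on its coefficients.

## 1. Intro

Alquier and Wintenberger (2012) forecast a bounded stationary series under the quadratic loss. Under a $\phi$-mixing assumption, their Gibbs estimator competes at a fast rate with the best autoregressive predictor of order $q$. The user chooses $q$, and the oracle inequality does not say what is lost by ignoring older observations. We ask whether the mixing assumption, introduced to control the estimation error, already bounds this loss.

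The two errors have been studied separately.

- In statistical learning, mixing controls the fluctuations of the empirical risk, and the oracle is taken as given. See Alquier, Li and Wintenberger (2013) and Ziemann et al. (2024).
- In prediction theory, the approximation error is deduced from assumptions on the spectral density or on the autoregressive coefficients. See Ibragimov (1964), Goldenshluger and Zeevi (2001), and the survey by Babayan and Ginovyan (2023). For nonlinear predictors, Sharan et al. (2018) assume a bound on the mutual information between past and future.

The closest earlier results are spectral descriptions of mixing. The theorem of Helson and Sarason (1967) applies to every $\phi$-mixing process with finite variance, but its conclusion allows the approximation error to decay arbitrarily slowly (Section 5.3). Ibragimov and Solev characterized the spectra of absolutely regular *Gaussian* processes; see Ibragimov and Rozanov (1978, Chapter IV). Bingham (2012) reports that result under the name "$\phi$-mixing", but his coefficient is that of absolute regularity. In the usual sense, a Gaussian process is $\phi$-mixing only if it is finitely dependent (Bradley, 2005, Theorem 7.1).

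We prove that every *bounded* $\phi$-mixing process satisfies the Ibragimov–Solev condition, and we deduce the exact first-order behavior of the approximation error. For polynomial mixing rates we obtain a necessary and sufficient spectral condition. To our knowledge these results are new. For comparison, if $\phi_r=O(r^{-a})$ and the spectral density is bounded, the usual covariance inequality shows that the autocovariances satisfy $\sum_{k>q}\gamma_k^2=O(q^{-2a})$. We gain a factor $1/q$ and show that no more can be gained.

Sections 2 and 3 set up the notation and two prediction procedures. Section 4 states the results, Section 5 gives examples, and Section 6 lists what remains open. The proofs are in Section 7, and the classical results they use are in the appendix.

## 2. The context

### 2.1 The observation

A *process* is a real, strictly stationary, centered sequence $(X_t)_{t\in\mathbb Z}$ that is not identically zero. We write $\mathcal F_u=\sigma(X_t,t\le u)$ and $\gamma_k=\mathbb EX_0X_k$. A spectral density is a function $f$ on the unit circle with $\hat f(k)=\gamma_k$, for the normalized Lebesgue measure. It is even: $f(\bar z)=f(z)$.

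**Definition 1 (Mixing coefficients).** For $r\ge1$,
$$\phi_r=\sup\big\{|\mathbb P(A'|A)-\mathbb P(A')| : A\in\mathcal F_0,\ \mathbb P(A)>0,\ A'\in\sigma(X_t,t\ge r)\big\}.$$
The process is $\phi$-mixing if $\phi_r\to0$.

**Definition 2 (Smoothness classes).** The spaces $E_0$ and $E_a$, $a>0$, are defined by the norms
$$\|g\|_{E_0}^2=\sum_k(1+|k|)|\hat g(k)|^2,\qquad \|g\|_{E_a}^2=\sup_{r\ge0}\,(1+r)^{2a+1}\sum_{|k|\ge r}|\hat g(k)|^2 .$$
Thus $E_0$ is the Sobolev space $H^{1/2}$ and $E_a$ is the Besov space $B^{a+1/2}_{2,\infty}$.

A *unit-root polynomial* is a polynomial $P(z)=\prod_j(1-z/z_j)^{m_j}$ with real coefficients, where the $z_j$ are distinct and $|z_j|=1$. We allow $P=1$.

### 2.2 Set of predictors

**Definition 3 (Risks).** The risk of the autoregressive predictor with coefficients $\theta=(\theta_k)_{k\ge1}$ is
$$R(\theta)=\mathbb E\Big(X_0-\sum_k\theta_kX_{-k}\Big)^2.$$
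We let $\bar\theta_q$ minimize $R$ over $\mathbb R^q$, and we put $R_q=R(\bar\theta_q)$, $R_0=\gamma_0$ and $R_\infty=\lim_qR_q$.

The approximation error is $R_q-R_\infty$.

## 3. Description of the methods

**Definition 4 (Online Gibbs forecaster).** Suppose $|X_t|\le B$. Let $p_t(\theta)$ be $\sum_{k\le q}\theta_kX_{t-k}$ clipped to $[-B,B]$, and let $\pi$ be the product of $q$ standard Cauchy laws. For $t>q$, put $\hat X_t=\int p_t\,d\nu_t$, where
$$\nu_t(d\theta)\propto\exp\Big(-\frac1{8B^2}\sum_{q<s<t}(X_s-p_s(\theta))^2\Big)\pi(d\theta).$$

**Definition 5 (Yule–Walker estimator).** Put $\hat\gamma_k=(n-k)^{-1}\sum_{t=k+1}^nX_tX_{t-k}$ and $\hat\Gamma=(\hat\gamma_{|k-l|})_{k,l\le q}$. We set $\hat\theta_q=\hat\Gamma^{-1}(\hat\gamma_1,\dots,\hat\gamma_q)^\top$, or $\hat\theta_q=0$ if this is undefined.

Both procedures are classical. The new ingredient in their guarantees is the bound on the approximation error.

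## 4. Theoretical results

**Theorem 1 (The cost of a finite memory).** Let $X$ be a bounded $\phi$-mixing process. It has a spectral density $f=|P|^2w$, where $P$ is a unit-root polynomial and $\log w\in E_0$. Moreover $R_\infty>0$ and
$$\frac{R_q}{R_\infty}=1+\frac{\kappa}{q}+o\Big(\frac1q\Big),\qquad \kappa=\sum_jm_j^2\in\{0,1,2,\dots\}.$$
If $\kappa=0$, then $\sum_q(R_q-R_\infty)<\infty$.

The exponent $\sum m_j^2$ is familiar from the Fisher–Hartwig asymptotics for smooth $w$ (Widom, 1973). Here no smoothness and no mixing rate are assumed. As a consequence, one forecaster competes with all linear predictors of all orders.

**Corollary 1.** Let $X$ be $\phi$-mixing with $|X_t|\le B$. With $q=\lceil\sqrt{n/\log n}\,\rceil$, the online Gibbs forecaster satisfies
$$\frac1{n-q}\sum_{t=q+1}^n\mathbb E(X_t-\hat X_t)^2\le R_\infty+O\Big(\sqrt{\frac{\log n}{n}}\Big),$$
where the implied constant depends on the process.

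**Theorem 2 (Which spectra occur).** Let $f$ be an even function on the circle.

1. Let $a>0$. Then $f$ is the spectral density of a bounded process with $\phi_r=O(r^{-a})$ if and only if $f=|P|^2w$, where $P$ is a unit-root polynomial, $w\in E_a$ and $\inf w>0$.
2. Suppose $0<\inf f\le\sup f<\infty$. Then $f$ is the spectral density of a bounded $\phi$-mixing process if and only if $\sum_{k\ge1}k\hat f(k)^2<\infty$.

For $a>0$ and $M\ge1$, let $\mathcal P(a,M)$ be the class of processes with $|X_t|\le M$, $M^{-1}\le f\le M$ and $\phi_r\le Mr^{-a}$ for all $r$.

**Theorem 3 (Minimax rate).** There is $C=C(a,M)$ such that every process in $\mathcal P(a,M)$ satisfies, for all $q\ge1$,
$$R_q-R_\infty\le Cq^{-2a-1},\qquad\|\bar\theta_q\|_1\le C.$$
For $q=\lceil n^{1/(2a+2)}\rceil$ and $\varepsilon\in(0,1)$, with probability at least $1-\varepsilon-Cn^{-a/(a+1)}$,
$$R(\hat\theta_q)-R_\infty\le \frac C\varepsilon\, n^{-\frac{2a+1}{2a+2}}.$$
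Conversely, there is $c=c(a)>0$ such that, for $M$ and $n$ large enough in terms of $a$, every estimator $\tilde\theta=\tilde\theta(X_1,\dots,X_n)$ with values in $\ell^2$ satisfies
$$\sup_{\mathcal P(a,M)}\mathbb P\Big(R(\tilde\theta)-R_\infty\ge c\,n^{-\frac{2a+1}{2a+2}}\Big)\ge\frac18 .$$

**Remark 1.** Alquier and Wintenberger (2012) assume $\sum_r\sqrt{\phi_r}<\infty$, which implies $\phi_r=O(r^{-2})$. Our theorems then leave only two cases. If $f$ has a zero, the approximation error is equivalent to $\kappa R_\infty/q$. If it has none, the error is $O(q^{-5})$, and their other hypothesis, $\|\bar\theta_q\|_1<b$, holds with one $b$ for all $q$.

## 5. Some examples

### 5.1 Differenced noise

Let $(\xi_t)$ be bounded, centered and iid. The process $X_t=\xi_t-\xi_{t-m}$ has $P(z)=1-z^m$, hence $\kappa=m$. Every nonnegative integer therefore occurs in Theorem 1. Taking first differences $m$ times gives $\kappa=m^2$.

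### 5.2 Saturated moving averages

A Gaussian moving average of infinite order fails to be $\phi$-mixing because an extreme past is remembered for too long. We prevent this by passing each dyadic group of lags through a bounded function.

Let $(G_t)$ be iid standard Gaussian. Let $(\eta_t)$ be an independent iid sequence, whose law is the density $\cos^2(\pi x/2)$ on $[-1,1]$ rescaled to have variance $1$. Given $A(z)=\sum_{k\ge0}\alpha_kz^k\in E_0$ with real coefficients, put, for $j\ge0$,
$$I_j=\{2^j-1,\dots,2^{j+1}-2\},\qquad L_j(t)=\sum_{k\in I_j}\alpha_kG_{t-k},\qquad\sigma_j^2=\sum_{k\in I_j}\alpha_k^2 .$$
For $K\ge1$ and $\mu>0$, define
$$u_j(t)=K\sigma_je^{1/(2K^2)}\sin\Big(\frac{L_j(t)}{K\sigma_j}\Big),\qquad Z_t=\sqrt\mu\,\eta_t+\sum_{j\ge0}u_j(t),\tag{1}$$
with $u_j=0$ if $\sigma_j=0$. Lemma 5 shows that $Z$ is bounded and $\phi$-mixing, with spectral density close to $\mu+|A|^2$ when $K$ is large.

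### 5.3 Failure under $\rho$-mixing

Let $G'$ be a stationary Gaussian sequence with variance $1$, correlation $\sin(\pi8^{-j}/2)$ at lag $N_j$ for $j\ge1$, and correlation $0$ at the other positive lags. Its spectral density is continuous and positive, so it is $\rho$-mixing (Bradley, 2005, Section 7). Then $X=\operatorname{sign}G'$ is bounded and $\rho$-mixing, with $\gamma_{N_j}=8^{-j}$ and $\gamma_k=0$ at the other positive lags.

For $N=N_j$, the Levinson recursion gives
$$R_{N-1}-R_N\ge\Big(8^{-j}-\sum_{k<N}\bar\theta_{N-1,k}\,\gamma_{N-k}\Big)^2.$$
With $N_1,\dots,N_{j-1}$ fixed, $\bar\theta_{N-1}$ converges in $\ell^2$ as $N\to\infty$, so the sum tends to $0$. Hence $R_{N_j-1}-R_\infty\ge64^{-j}/4$ whenever $(N_j)$ grows fast enough. No rate at all is therefore valid for bounded $\rho$-mixing processes.

## 6. Conclusion

For bounded series, uniform mixing is also a smoothness assumption on the spectrum, and it fixes the order of the autoregressive approximation error.

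The description of the spectra is complete for polynomial mixing rates. Without a rate, we have not shown that every density in Theorem 1 occurs: the case of unbounded $\log w$ remains open. We have also not treated adaptation to an unknown $a$, or comparison with nonlinear predictors.

## 7. Proofs

Lemma 1 bounds linear forms in the future, uniformly over the past. Lemma 2 removes the unit roots, and Lemma 3 computes their effect on the risk. Together they give Theorem 1. Lemma 4 sharpens Lemma 1 under a polynomial rate, and Lemma 5 analyses the process (1). These give Theorems 2 and 3. Facts A to E are in the appendix. The constant $C$ may change from line to line.

### 7.1 Proof of Theorem 1 and Corollary 1

For a process $Z$, real coefficients $(x_t)$ and an interval $J$ of integers, write $S_J=\sum_{t\in J}x_tZ_t$. When we work with $Z$, the $\sigma$-fields $\mathcal F_u$ are those of $Z$. The first lemma is a conditional form of the classical maximal inequality for $\phi$-mixing sequences; compare Peligrad (1985).

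**Lemma 1.** Suppose $|Z_t|\le B$ and $\phi_{r_0}\le1/8$, and put $C_0=2r_0+9$. Let $I\subset(u,\infty)$ be a finite interval. Suppose that $B|x_t|\le s$ for all $t\in I$ and $\|S_J\|_2\le s$ for all subintervals $J\subset I$. Then, for every integer $j\ge1$,
$$\mathbb P\Big(\max_k|S_{I\cap(u,k]}|>jC_0s\ \Big|\ \mathcal F_u\Big)\le3^{-j}.$$
In particular, $\mathbb E[S_I^4|\mathcal F_u]\le Cs^4$, where $C$ depends only on $r_0$.

*Proof.* Put $y=(r_0+4)s$ and let $v\ge u$. The terms of $S_{I\cap(v,\infty)}$ with $t<v+r_0$ contribute at most $r_0s$. Chebyshev's inequality and mixing, applied to the other terms, give
$$\mathbb P\big(|S_{I\cap(v,\infty)}|>y\,\big|\,\mathcal F_v\big)\le\tfrac1{16}+\tfrac18<\tfrac14 .$$
Let $\tau$ be the first $k$ with $|S_{I\cap(v,k]}|>2y$. Applying the last bound at time $\tau$ and at time $v$,
$$\tfrac34\,\mathbb P(\tau<\infty|\mathcal F_v)\le\mathbb P\big(|S_{I\cap(v,\infty)}|>y\,\big|\,\mathcal F_v\big)\le\tfrac14 .$$
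Start at $v=u$ and restart after each stop. Within each stretch the partial sums are at most $2y+s=C_0s$ in absolute value. Exceeding $jC_0s$ thus requires $j$ stops, and each has conditional probability at most $1/3$. ∎

Conditional moment bounds of this kind hold almost surely for all rational coefficient vectors at once. By continuity they also hold for $\mathcal F_u$-measurable coefficients.

**Lemma 2.** Let $X$ be bounded and $\phi$-mixing. There is a unique factorization $f=|P|^2w$ with $P$ a unit-root polynomial and $w,1/w\in L^2$. The function $w$ is the spectral density of a bounded process $Z$ whose mixing coefficients are at most those of $X$. The maximal correlation $\rho$ between the linear spans of $(Z_t)_{t\le0}$ and $(Z_t)_{t\ge1}$ is less than $1$.

*Proof.* Fact A gives a factorization with the zeros of $P$ on the circle, which we normalize by $P(0)=1$. For two such factorizations, $|P/P'|^2$ and its reciprocal are integrable, so $P=P'$. Since $f$ is even, uniqueness forces $P$ to have real coefficients. Let $d$ be its degree.

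Use the isometry $X_{-k}\leftrightarrow z^k$ with $L^2(f)$. Let $Z_0$ correspond to $1/P$, and let $Z_t$ be its shifts. Then $Z$ has spectral density $w$, so $\rho<1$ by Fact A. Also $X_t=\sum_{i=0}^d\hat P(i)Z_{t-i}$.

For $s\in[1/2,2]\setminus\{1\}$ and $|z|=1$ we have $|P(z)/P(sz)|\le2^d$. By dominated convergence, $1/P(sz)\to1/P(z)$ in $L^2(f)$ as $s\to1$. The function $1/P(sz)$ expands in nonnegative powers of $z$ if $s<1$, and in nonpositive powers if $s>1$. Hence $Z_0$ is measurable with respect to both $\sigma(X_t,t\le0)$ and $\sigma(X_t,t\ge0)$. This gives the comparison of mixing coefficients.

It remains to prove that $Z$ is bounded when $d\ge1$. The vector $V_t=(Z_t,\dots,Z_{t-d+1})$ is the image of $V_{t-1}$ under an invertible companion matrix, plus $(X_t,0,\dots,0)$. Fix $n\ge d$ with $\phi_{n-d+1}\le1/2$. Then $|V_n|\ge c|V_0|-C$ for some $c,C>0$. If $\mathbb P(|V_0|>y)>0$, we get
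$$1=\mathbb P\big(|V_n|>cy-C\,\big|\,|V_0|>y\big)\le\tfrac12+\mathbb P(|V_0|>cy-C).$$
This is false for large $y$. ∎

The next lemma is purely analytic. It rescales the Christoffel–Darboux kernel, as in the universality results of Levin and Lubinsky (2007). We write $R_q(g)$ for the risks associated with a spectral density $g$.

**Lemma 3.** Let $w$ be a spectral density with $h=\log w\in E_0$, and let $P$ be a unit-root polynomial of degree $d$. Then, as $n\to\infty$,
$$R_{n-d}(|P|^2w)=R_n(w)\Big(1+\frac{\sum_jm_j^2+o(1)}n\Big).$$

*Proof.* Let $Q_n$ be the prediction-error polynomial of order $n$ for $w$ (Fact B).

*Step 1.* We claim that, for $|\zeta|=1$,
$$Q_n(\zeta e^{-u/n})/Q_n(\zeta)\to1\quad\text{locally uniformly in }u\in\mathbb C.\tag{2}$$
Write $g_n=\log Q_n=\sum_{k\ge1}g_{n,k}z^k$. By Fact B, $g_{n,k}\to-\hat h(k)$ for each $k$. The strong Szegő identity, applied to $R_n(w)/|Q_n|^2$ and to $w$, gives
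$$\sum_kk\,g_{n,k}^2=\sum_{q<n}\log\frac{R_q(w)}{R_n(w)}\le\sum_{k\ge1}k\,\hat h(k)^2 .$$
Hence $(\sqrt k\,g_{n,k})_k$ converges in $\ell^2$, and its tails are uniformly small. By Cauchy–Schwarz, for any $k_0$ and $|z|<1$,
$$|g_n'(z)|\le C(k_0)+(1-|z|^2)^{-1}\Big(\sum_{k>k_0}k\,g_{n,k}^2\Big)^{1/2}.$$
So $g_n'=o(n)$ uniformly on $\{|z|\le e^{-x/n}\}$, for each $x>0$. It follows that $F_n(u)=Q_n(\zeta e^{-u/n})/Q_n(\zeta e^{-1/n})$ tends to $1$ when $\operatorname{Re}u>0$.

We next show that $(F_n)$ is locally bounded on $\mathbb C$. Put $z=\zeta e^{-1/n}$, and let $\xi_i$ be the zeros of $Q_n$, which satisfy $|\xi_i|>1$. Then
$$\sum_i\frac{|\xi_i|^2-|z|^2}{|\xi_i-z|^2}=\deg Q_n-2\operatorname{Re}\big(zg_n'(z)\big)=O(n),$$
so $\sum_i|\xi_i-z|^{-2}=O(n^2)$. For bounded $u$, the increment $y=\zeta e^{-u/n}-z$ is $O(1/n)$. The inequality $\log|1+x|\le\operatorname{Re}x+|x|^2/2$, applied to $x=y/(z-\xi_i)$, gives
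$$\log|F_n(u)|\le\operatorname{Re}\big(yg_n'(z)\big)+\tfrac12|y|^2\sum_i|\xi_i-z|^{-2}=O(1).$$
By Vitali's theorem $F_n\to1$ locally uniformly on $\mathbb C$, which proves (2).

*Step 2.* Let $\mathcal H_n=\{S/Q_n:\deg S\le n\}$, with the norm of $L^2$. By Fact B,
$$\int|S|^2w=R_n(w)\,\|S/Q_n\|^2.$$
The space $\mathcal H_n$ contains $1$, and $\langle G,1\rangle=G(0)$ for $G\in\mathcal H_n$. Let $\mathcal N$ be the subspace of functions vanishing to order at least $m_j$ at each $z_j$. The risk $R_{n-d}(|P|^2w)$ is the minimum of $\int|S|^2w$ over the multiples $S$ of $P$ with $\deg S\le n$ and $S(0)=1$. Therefore
$$\frac{R_{n-d}(|P|^2w)}{R_n(w)}=\min_{G\in\mathcal N,\ G(0)=1}\|G\|^2=\frac1{1-\delta_n},\qquad\delta_n=\min_{G-1\in\mathcal N}\|G\|^2 .$$

*Step 3.* By the Christoffel–Darboux formula, $\mathcal H_n$ has the reproducing kernel
$$k_n(z,y)=\frac{1-\Theta_n(z)\overline{\Theta_n(y)}}{1-z\bar y},\qquad\Theta_n(z)=\frac{z^{n+1}Q_n(1/z)}{Q_n(z)} .$$
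We have $|\Theta_n(\zeta)|=1$, and (2) gives $\Theta_n(\zeta e^{-u/n})/\Theta_n(\zeta)\to e^{-u}$. Hence
$$\frac1n\,k_n\big(z_ie^{-u/n},z_je^{-\bar v/n}\big)\to\mathbf 1_{i=j}\int_0^1e^{-(u+v)x}\,dx .\tag{3}$$
The convergence is locally uniform in $(u,v)$, including across $u+v=0$ by the maximum principle. We may therefore differentiate it.

The condition $G-1\in\mathcal N$ says that, for each $j$ and each $l<m_j$, the $l$-th derivative of $u\mapsto G(z_je^{-u/n})$ at $0$ equals $\mathbf 1_{l=0}$. So $\delta_n=e^\top\mathcal G_n^{-1}e$, where $\mathcal G_n$ is the Gram matrix of these functionals and $e=(\mathbf 1_{l=0})_{j,l}$. By (3), $\mathcal G_n/n$ tends to the block diagonal matrix with invertible blocks
$$\Big(\int_0^1(-x)^{l+l'}dx\Big)_{l,l'<m_j}.$$
The $(0,0)$ entry of the inverse of such a block is the maximum of $p(0)^2$ over polynomials with $\deg p<m_j$ and $\int_0^1p^2=1$. Expanding in Legendre polynomials, this is $\sum_{l<m_j}(2l+1)=m_j^2$. Thus $n\delta_n\to\sum_jm_j^2$. ∎

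*Proof of Theorem 1.* Take $Z$, $w$ and $\rho$ from Lemma 2. If linear forms $Y_-$ and $Y_+$ are supported on opposite sides of some time, then
$$\|Y_-+Y_+\|_2^2\ge(1-\rho^2)\|Y_\pm\|_2^2.$$
So for $Y=\sum_{t=1}^nx_tZ_t$, every interval sum satisfies $\|S_J\|_2\le\|Y\|_2/(1-\rho^2)$. Taking $J=\{t\}$ also bounds $|x_t|$. Lemma 1 then gives
$$\|\mathbb E[Y|\mathcal F_0]\|_\infty\le C\|Y\|_2,\tag{4}$$
with $C$ independent of $n$ and $Y$.

Let $\varrho_1,\dots,\varrho_n$ be the canonical correlations between $(Z_{1-n},\dots,Z_0)$ and $(Z_1,\dots,Z_n)$. Let $Y_1,\dots,Y_n$ be the orthonormal canonical variables of the second block. We use a device of Grothendieck (1954). By (4), almost surely,
$$\Big|\sum_iy_i\,\mathbb E[Y_i|\mathcal F_0]\Big|\le C\|y\|_2\quad\text{for all }y\in\mathbb Q^n.$$
Hence $\sum_i\mathbb E[Y_i|\mathcal F_0]^2\le C^2$ almost surely. Since $\varrho_i\le\|\mathbb E[Y_i|\mathcal F_0]\|_2$, we obtain $\sum_i\varrho_i^2\le C^2$.

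The covariance matrix of $(Z_1,\dots,Z_n)$ has determinant $\mathcal D_n=\prod_{q<n}R_q(w)$. Passing to canonical variables gives the classical identity $\mathcal D_{2n}=\mathcal D_n^2\prod_i(1-\varrho_i^2)$. Thus
$$\sum_{q<n}\log\frac{R_q(w)}{R_{q+n}(w)}=-\sum_i\log(1-\varrho_i^2)\le\frac{C^2}{1-\rho^2}.$$
By Fatou's lemma, $\sum_q\log(R_q(w)/R_\infty(w))<\infty$. Fact B gives $\log w\in E_0$. The terms of the series are nonincreasing, so $R_q(w)/R_\infty(w)=1+o(1/q)$.

Finally $\int\log|P|=0$, so $R_\infty(f)=R_\infty(w)>0$. Lemma 3 completes the proof. ∎

*Proof of Corollary 1.* Let $Q(z)=1-\sum_k\bar\theta_{q,k}z^k$. Then $\int|QP|\le(R_q\int1/w)^{1/2}$, so the coefficients of $QP$ are bounded uniformly in $q$. The Taylor coefficients of $1/P$ grow at most polynomially, so $\|\bar\theta_q\|_\infty$ grows at most polynomially in $q$.

Let $\nu$ be uniform on the cube with center $\bar\theta_q$ and half-side $1/(nq)$. Its Kullback divergence from $\pi$ is $O(q\log n)$, and $\int R\,d\nu\le R_q+B^2/n^2$. By Fact E, the average risk is at most $R_q+O(q\log n/n)$. Theorem 1 gives $R_q=R_\infty+O(1/q)$. ∎

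### 7.2 Proof of Theorem 2

Truncating the tail in Lemma 1 would prove the next result with a logarithmic loss. We avoid the loss by stopping the sum at several scales.

**Lemma 4.** Let $a>0$ and $M\ge1$. Suppose that $Z$ has spectral density $w\le M$, that $|Z_t|\le M$, and that $\phi_r\le Mr^{-a}$. Then $\|w\|_{E_a}\le C(a,M)$.

*Proof.* For $n\ge0$, let $b_n$ be the supremum of $\|\mathbb E[S_I|\mathcal F_u]\|_\infty$ over all $u$, all intervals $I\subset(u+2^n,\infty)$ with $|I|\le2^{n+1}$, and all coefficients with $\|x\|_{\ell^4}\le1$. It is finite. We first show that
$$b_n\le C\,2^{n(1/4-a)}.\tag{5}$$

Fix such $u$, $I$ and $x$. By Hölder's inequality, Lemma 1 applies with $s_i=2M2^{i/4}$ on any interval of length at most $2^{i+1}$. Choose an integer $p$ such that $2\sum_{l\ge0}3^{-p(l+1)}2^{la}\le1/2$, and put $j_i=p(n-i+1)$.

Start from $J_n=I$ and perform the following stage for $i=n,n-1,\dots,0$. Add up the terms indexed by $J_i$ in order, until the first time $\tau_i$ at which the running sum exceeds $j_iC_0s_i$ in absolute value. If there is no such time, the procedure ends. Otherwise, split the rest of $J_i$ into
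$$J_{i-1}=J_i\cap(\tau_i,\tau_i+2^i],\qquad W_i=J_i\cap(\tau_i+2^i,\infty).$$
Any $W_i$ not defined in this way is empty. Note that $|J_i|\le2^{i+1}$.

Let $\Psi=S_I-\sum_iS_{W_i}$. This is a function of $(Z_t)_{t\in I}$. It consists of the stopped sums and of at most one further term, indexed by $J_{-1}$. Therefore
$$|\Psi|\le M+\sum_{i\le n}(j_iC_0+1)s_i\le C2^{n/4},\qquad|\mathbb E[\Psi|\mathcal F_u]-\mathbb E\Psi|\le C2^{n/4}\phi_{2^n}.$$

The interval $J_i$ is known when stage $i$ begins. By Lemma 1, the probability given $\mathcal F_u$ that $\tau_i$ is defined is at most $3^{-j_i}$. In that case $W_i$ is known at time $\tau_i$, so $|\mathbb E[S_{W_i}|\mathcal F_{\tau_i}]|\le b_i$. Hence $|\mathbb E[S_{W_i}|\mathcal F_u]|$ and $|\mathbb ES_{W_i}|$ are both at most $3^{-j_i}b_i$. Since $\mathbb ES_I=0$,
$$b_n\le C2^{n(1/4-a)}+2\sum_{i=0}^n3^{-p(n-i+1)}b_i .$$
By the choice of $p$, the finite number $H_N=\max_{n\le N}2^{n(a-1/4)}b_n$ satisfies $H_N\le C+H_N/2$. This proves (5).

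Now let $r=2^n$, $I=(r,2r]$ and $s^2=\sum_{2r<k\le4r}\hat w(k)^2$. For $t\in I$, take the $\mathcal F_0$-measurable coefficients
$$x_t=\sum_{2r<k\le4r}\hat w(k)Z_{t-k}.$$
Then $\mathbb ES_I=rs^2$. Lemma 1 gives $\mathbb Ex_t^4\le Cs^4$, so $\mathbb E\|x\|_{\ell^4}\le Cr^{1/4}s$. By (5), $rs^2\le Cr^{1/2-a}s$, that is, $s^2\le Cr^{-2a-1}$. Summing over dyadic blocks gives the result. ∎

The next lemma combines the decorrelation identity of Bussgang (1952) with the Hellinger bound for translated product measures used by Shepp (1965).

**Lemma 5.** Let $a\ge0$ and $A\in E_a$. Put $\lambda_j=2^{j/2}\sigma_j$ and $T(r)=\sum_{j:\,2^{j+1}>r}\lambda_j^2$. The process (1) is bounded and satisfies
$$\phi_r^2\le C\mu^{-1}K^2\,T(r).$$
Its spectral density is $\mu+|A|^2+D$, where $D\ge0$ is even and
$$\sum_k|\hat D(k)|+\|D\|_{E_a}\le C(a)\,K^{-4}\|A\|_{E_a}^2 .$$

*Proof.* Note that $\sum_j\lambda_j^2\le\|A\|_{E_0}^2$, and that $T(r)\le Cr^{-2a}\|A\|_{E_a}^2$ if $a>0$. Since $|u_j|\le2K\sigma_j$ and $\sum_j\sigma_j<\infty$, the process is bounded.

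Put $\Lambda(t)=\sum_{j:\,2^{j+1}>t}\sigma_j$. For $2^i\le t<2^{i+1}$ we have $2^{i/2}\Lambda(t)=\sum_{j\ge i}2^{(i-j)/2}\lambda_j$. Young's inequality gives
$$\sum_{t\ge r}\Lambda(t)^2\le CT(r).\tag{6}$$

*Mixing.* The square root of the density of $\eta_0$ has a square-integrable derivative. Squared Hellinger distance is subadditive over products, and Hellinger distance dominates total variation. So, for deterministic sequences $x$ and $x'$,
$$d_{TV}\big((\sqrt\mu\,\eta_t+x_t)_t,\ (\sqrt\mu\,\eta_t+x'_t)_t\big)^2\le C\mu^{-1}\sum_t(x_t-x_t')^2 .\tag{7}$$
For $t\ge1$, the variable $u_j(t)$ involves $(G_s)_{s\le0}$ only if $2^{j+1}>t$. Any change of $(G_s)_{s\le0}$ thus moves $Z_t$ by at most $4K\Lambda(t)$.

Apply (6) and (7) conditionally on $G$, and then average over $(G_s)_{s>0}$. The laws of $(Z_t)_{t\ge r}$ given any two values of $(G_s,\eta_s)_{s\le0}$ are within $CK\sqrt{T(r)/\mu}$ in total variation. This bounds $\phi_r$.

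*Spectrum.* Let $v_j=u_j-L_j$ and $V_t=\sum_jv_j(t)$. Gaussian integration by parts shows that $v_j(t)$ is uncorrelated with every $G_s$. The spectral measure of $Z$ is therefore $\mu+|A|^2$ plus that of $V$.

Let $\chi_{ij}(k)$ be the correlation of $L_i(0)$ and $L_j(k)$. For centered jointly Gaussian $U,U'$,
$$\mathbb E\sin U\sin U'=e^{-(\mathbb EU^2+\mathbb EU'^2)/2}\sinh(\mathbb EUU').$$
Hence, with $\chi=\chi_{ij}(k)$,
$$\mathbb Eu_i(0)u_j(k)=K^2\sigma_i\sigma_j\sinh(\chi/K^2),\qquad|\mathbb Ev_i(0)v_j(k)|\le K^{-4}\sigma_i\sigma_j\chi^2 .\tag{8}$$
The second bound uses $|\sinh x-x|\le|x|^3$ for $|x|\le1$. Young's inequality gives $\sum_k\chi_{ij}(k)^2\le2^{\min(i,j)}$. So $V$ has a spectral density $D$ with
$$\|D\|_\infty\le\sum_k|\hat D(k)|\le K^{-4}\sum_{i,j}\lambda_i\lambda_j2^{-|i-j|/2}\le6K^{-4}\|A\|_{E_0}^2 .$$

For any square-integrable $Y$, duality gives $\sum_{s\ge0}(\mathbb EV_{-s}Y)^2\le\|D\|_\infty\|Y\|_2^2$. Take $Y=\mathbb E[V_t\,|\,G_s,s\le0]$, whose norm is at most $K^{-2}\Lambda(t)$ by (8). Summing over $t\ge r$ and using (6),
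$$\sum_{k\ge r}(k-r+1)\hat D(k)^2\le CK^{-8}\|A\|_{E_0}^2\,T(r).$$
The case $r=1$ bounds $\|D\|_{E_0}$. Keeping only the terms with $k\ge2r$ bounds $\|D\|_{E_a}$ for $a>0$. ∎

*Proof of Theorem 2.* We start with necessity. In part 1, Fact A and the uniqueness in Lemma 2 show that $w$ is continuous and positive. Lemma 4, applied to the process $Z$ of Lemma 2, gives $w\in E_a$. In part 2, uniqueness gives $P=1$. Then $\log f$ is bounded and lies in $E_0$ by Theorem 1, so $f\in E_0$ by Fact C.

For sufficiency, let $a\ge0$ and let $w\in E_a$ be even and bounded, with $3\mu:=\inf w>0$. We remove the error $D$ of Lemma 5 by a fixed point argument. Let $\mathcal C$ be the set of real even functions $g$ with
$$\sum_k|\hat g(k)|\le\mu,\qquad\|g\|_{E_a}\le1.$$
This set is convex and compact in $L^2$.

For $g\in\mathcal C$, let $A_g$ be the outer function with $|A_g|^2=w-\mu-g\ge\mu$. Its coefficients are real, and by Fact C its $E_a$ norm is bounded uniformly in $g$. Let $D_g$ be the function given by Lemma 5 for $A=A_g$. For a large fixed $K$, the map $g\mapsto D_g$ sends $\mathcal C$ into itself.

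This map is continuous. If $g_n\to g$ in $L^2$, the logarithms $\log(w-\mu-g_n)$ and their conjugates converge in $L^2$, and so $A_{g_n}\to A_g$ in $L^2$. Each $v_j(t)$ then converges in $L^2(\mathbb P)$, while $\sum_{j>J}\|v_j(t)\|_2\le C2^{-J/2}$ uniformly. Hence each Fourier coefficient of $D_{g_n}$ converges to that of $D_g$. On the compact set $\mathcal C$, this is convergence in $L^2$.

Schauder's theorem gives $g$ with $D_g=g$. The corresponding process $Z$ is bounded, and its spectral density is exactly $\mu+|A_g|^2+g=w$. By Lemma 5 it is $\phi$-mixing, with $\phi_r=O(r^{-a})$ if $a>0$. The case $a=0$ proves part 2. For part 1, take the finite moving average $X_t=\sum_i\hat P(i)Z_{t-i}$. ∎

### 7.3 Proof of Theorem 3

*Approximation error.* By Lemma 4, $\|f\|_{E_a}\le C$. Let $A$ be the outer function with $|A|^2=f$. The best predictor of infinite order has coefficients $\theta^\infty$ given by $1-\sum_k\theta^\infty_kz^k=A(0)/A(z)$. By Fact C,
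$$\sum_{k>q}(\theta_k^\infty)^2\le Cq^{-2a-1},\qquad\|\theta^\infty\|_1\le C.$$
By orthogonality, for all $\theta\in\ell^2$,
$$M^{-1}\|\theta-\theta^\infty\|_2^2\le R(\theta)-R_\infty\le M\|\theta-\theta^\infty\|_2^2 .\tag{9}$$
Truncating $\theta^\infty$ bounds $R_q-R_\infty$. Then $\|\bar\theta_q\|_1\le\|\theta^\infty\|_1+\sqrt q\,\|\bar\theta_q-\theta^\infty\|_2\le C$.

*Upper bound.* By enlarging $C$ we may assume $q\le n/2$. For $1\le k\le q$, put
$$U_i=\sum_{ik<t\le(i+1)k}X_{t-k}X_t.$$
Given $\mathcal F_{ik}$, this is a linear form with bounded coefficients. Lemma 1 gives $\mathbb EU_i^2\le Ck$, and the same bound holds for an incomplete block. The sequence $(U_i)$ is stationary, and its mixing coefficient at lag $r\ge2$ is at most $\phi_{r-1}$. Fact D gives $\operatorname{Var}\hat\gamma_k\le C/n$. For $k=0$, Fact D applies directly to $(X_t^2)$. Hence $\Delta^2=\sum_{k=0}^q(\hat\gamma_k-\gamma_k)^2$ has mean at most $Cq/n$.

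Let $\Gamma=\mathbb E\hat\Gamma$, whose eigenvalues are at least $1/M$. Young's inequality gives
$$\|\hat\Gamma-\Gamma\|_{\rm op}\le2\sqrt{q+1}\,\Delta,\qquad\|(\hat\Gamma-\Gamma)\bar\theta_q\|_2\le2\|\bar\theta_q\|_1\Delta .$$
Outside an event of probability $Cq^2/n$, the first quantity is at most $1/(2M)$. In that case,
$$\|\hat\theta_q-\bar\theta_q\|_2=\big\|\hat\Gamma^{-1}\big[(\hat\gamma_k-\gamma_k)_{1\le k\le q}-(\hat\Gamma-\Gamma)\bar\theta_q\big]\big\|_2\le C\Delta,$$
and so $R(\hat\theta_q)-R_q\le C\Delta^2$. Markov's inequality and the choice of $q$ conclude.

*Lower bound.* Let $N=2^j$ be the smallest power of two with $N\ge n^{1/(2a+2)}$. Put $\beta=c_1N^{-a-1}$, where $c_1\le1$ is chosen below. For $\omega\in\{\pm1\}^{I_j}$, consider the process (1) with
$$K=\mu=1,\qquad A(z)=1+\beta\sum_{k\in I_j}\omega_kz^k.$$
Here $\sigma_j=\beta\sqrt N$ and $\lambda_j=c_1N^{-a}$. By Lemma 5, all these processes belong to $\mathcal P(a,M)$ when $M$ is large enough in terms of $a$.

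By (8), $\gamma_0\in[2,4]$ does not depend on $\omega$. Extending $\omega$ by zero, we also have, for $k\ge1$,
$$\gamma_k=\beta'\omega_k+\mathbb Eu_j(0)u_j(k),\qquad\beta'=\sigma_j\sinh(N^{-1/2})\in[\beta,2\beta].$$
The last expectation is at most $2\sigma_j^2$ in absolute value and vanishes for $k\ge N$. So the sequence $\gamma=(\gamma_k)_{k\ge1}$ satisfies
$$\|\gamma-\beta'\omega\|_2\le2\lambda_j\sigma_j,\qquad\|\gamma\|_1\le4\lambda_j.$$
The infinite covariance matrix is therefore $\gamma_0\,\mathrm{Id}+O(\lambda_j)$ in operator norm. The Yule–Walker equations give
$$\|\theta^\infty-\beta'\omega/\gamma_0\|_2\le C\lambda_j\sigma_j=o(\sigma_j),\tag{10}$$
uniformly in $\omega$.

Flipping one sign $\omega_k$ leaves $\sigma_j$ unchanged and moves $u_j(t)$ by at most $4\beta|G_{t-k}|$. By (7), applied conditionally on $G$, the two laws of the sample are within $C\beta\sqrt n\le Cc_1$ in total variation. Choose $c_1$ so that this is at most $1/2$.

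We finish with Assouad's argument. Estimate $\omega_k$ by the sign of $\tilde\theta_k$. When $\omega$ is uniform, each sign is wrong with probability at least $1/4$. So for some $\omega$ the expected number of errors is at least $N/4$, and there are at least $N/8$ errors with probability at least $1/8$. On that event,
$$\|\tilde\theta-\beta'\omega/\gamma_0\|_2\ge\frac\beta4\sqrt{N/8}\ge\frac{\sigma_j}{12}.$$
Since $f\ge1$, (10) gives, for large $n$,
$$R(\tilde\theta)-R_\infty\ge\|\tilde\theta-\theta^\infty\|_2^2\ge\frac{\sigma_j^2}{200}=\frac{c_1^2}{200}N^{-2a-1}.\qquad∎$$

## References

P. Alquier and O. Wintenberger. Fast rates in learning with dependent observations. arXiv:1202.4283, 2012.

P. Alquier, X. Li and O. Wintenberger. Prediction of time series by statistical learning: general losses and fast rates. *Dependence Modeling*, 1, 2013.

N. M. Babayan and M. S. Ginovyan. Asymptotic behavior of the prediction error for stationary sequences. *Probab. Surveys*, 20, 2023.

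H. Bahouri, J.-Y. Chemin and R. Danchin. *Fourier Analysis and Nonlinear Partial Differential Equations*. Springer, 2011.

N. H. Bingham. Szegő's theorem and its probabilistic descendants. *Probab. Surveys*, 9, 2012.

R. C. Bradley. Basic properties of strong mixing conditions. A survey and some open questions. *Probab. Surveys*, 2, 2005.

J. J. Bussgang. Crosscorrelation functions of amplitude-distorted Gaussian signals. MIT RLE Technical Report 216, 1952.

S. Gerchinovitz. Sparsity regret bounds for individual sequences in online linear regression. *J. Mach. Learn. Res.*, 14, 2013.

A. Goldenshluger and A. Zeevi. Nonasymptotic bounds for autoregressive time series modeling. *Ann. Statist.*, 29, 2001.

A. Grothendieck. Sur certains sous-espaces vectoriels de $L^p$. *Canad. J. Math.*, 6, 1954.

H. Helson and D. Sarason. Past and future. *Math. Scand.*, 21, 1967. Addendum by D. Sarason, *Math. Scand.*, 30, 1972.

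H. Helson and G. Szegő. A problem in prediction theory. *Ann. Mat. Pura Appl.*, 51, 1960.

I. A. Ibragimov. Some limit theorems for stationary processes. *Theory Probab. Appl.*, 7, 1962.

I. A. Ibragimov. On the asymptotic behaviour of the prediction error. *Theory Probab. Appl.*, 9, 1964.

I. A. Ibragimov. A remark on the central limit theorem for dependent random variables. *Teor. Veroyatnost. i Primenen.*, 20, 1975.

I. A. Ibragimov and Y. A. Rozanov. *Gaussian Random Processes*. Springer, 1978.

E. Levin and D. S. Lubinsky. Universality limits involving orthogonal polynomials on the unit circle. *Comput. Methods Funct. Theory*, 7, 2007.

M. Peligrad. An invariance principle for $\phi$-mixing sequences. *Ann. Probab.*, 13, 1985.

V. Sharan, S. Kakade, P. Liang and G. Valiant. Prediction with a short memory. *STOC*, 2018.

L. A. Shepp. Distinguishing a sequence of random variables from a translate of itself. *Ann. Math. Statist.*, 36, 1965.

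B. Simon. *Orthogonal Polynomials on the Unit Circle, Part 1*. AMS, 2005.

H. Widom. Toeplitz determinants with singular generating functions. *Amer. J. Math.*, 95, 1973.

I. Ziemann, S. Tu, G. J. Pappas and N. Matni. Sharp rates in dependent learning theory: avoiding sample size deflation for the square loss. arXiv:2402.05928, 2024.

## Appendix A. Classical results used in the proofs

**Fact A (Past and future).** For a square-integrable process, let $\rho_r$ be the maximal correlation between the linear spans of $(X_t)_{t\le0}$ and $(X_t)_{t\ge r}$. It depends only on the spectral measure.

- One has $\rho_r\le2\sqrt{\phi_r}$ (Ibragimov, 1962).
- If $\rho_r\to0$, there is a spectral density $|P|^2w$, where the polynomial $P$ has its zeros on the circle and $w=e^{u+\tilde v}$. Here $u,v$ are real and continuous, and $\tilde v$ is the conjugate function (Helson and Sarason, 1967, with the addendum).
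- Such a $w$ and its reciprocal lie in every $L^p$, $p<\infty$, by Zygmund's theorem. A process with spectral density $w$ has $\rho_1<1$ (Helson and Szegő, 1960).
- If $\rho_r=O(r^{-c})$ for some $c>0$, then $w$ is continuous and strictly positive (Ibragimov and Rozanov, 1978, Chapter V).

**Fact B (Szegő theory;** Simon, 2005, Chapters 1, 2 and 6**).** Let $w$ be a spectral density with $h=\log w\in L^1$. Then $R_\infty(w)=e^{\hat h(0)}$. The strong Szegő identity, in the sharp form of Golinskii and Ibragimov, holds in $[0,\infty]$:
$$\sum_{q\ge0}\log\frac{R_q(w)}{R_\infty(w)}=\sum_{k\ge1}k|\hat h(k)|^2 .$$
The prediction-error polynomial $Q_n(z)=1-\sum_{k\le n}\bar\theta_{n,k}z^k$ has no zero in the closed unit disc. It converges to $\exp(-\sum_{k\ge1}\hat h(k)z^k)$ locally uniformly in the open disc. The functions $w$ and $R_n(w)/|Q_n|^2$ have the same Fourier coefficients up to order $n$. The polynomials of degree at most $n$, with the norm of $L^2(w)$, have the reproducing kernel
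$$\frac{Q_n(z)Q_n(\bar y)-(z\bar y)^{n+1}Q_n(1/z)Q_n(1/\bar y)}{R_n(w)\,(1-z\bar y)} .$$

**Fact C (Composition and outer functions).** Lipschitz maps preserve $E_0$, because
$$\sum_k|k||\hat g(k)|^2=\iint\frac{|g(z)-g(y)|^2}{|z-y|^2}.$$
For $a>0$, functions in $E_a$ have absolutely convergent Fourier series. Products, and composition with smooth functions, map bounded subsets of $E_a$ to bounded subsets (Bahouri et al., 2011, Section 2.8, applied on the circle by localization). Conjugation is a contraction of every $E_a$.

Consequently, let $a\ge0$ and $w\in E_a$ with $0<c\le w\le C$, and put $h=\log w$. The outer function $A=e^{(h+i\tilde h)/2}$ and its reciprocal belong to $E_a$, with norms bounded in terms of $a$, $c$, $C$ and $\|w\|_{E_a}$.

**Fact D (Variance of sums;** Ibragimov, 1975**).** If $(U_i)$ is stationary and square-integrable with $\phi_r\le Mr^{-a}$, then
$$\operatorname{Var}(U_1+\dots+U_m)\le C(a,M)\,m\operatorname{Var}U_1.$$
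To see that the constant is uniform, let $s(m)$ be the standard deviation of the sum. Inserting a gap $g=\lceil m^{1/4}\rceil$ gives $s(2m)\le(2+4\sqrt{\phi_g})^{1/2}s(m)+2g\,s(1)$. Iterate along powers of two, and then write a general $m$ in binary.

**Fact E (Exponential weights;** see Gerchinovitz, 2013**).** For every sequence bounded by $B$ and every probability measure $\nu$ on $\mathbb R^q$, the forecaster of Definition 4 satisfies
$$\sum_{t=q+1}^n(X_t-\hat X_t)^2\le\int\sum_{t=q+1}^n\Big(X_t-\sum_{k\le q}\theta_kX_{t-k}\Big)^2\nu(d\theta)+8B^2\,\mathcal K(\nu,\pi),$$
where $\mathcal K$ is the Kullback divergence.
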